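\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newcommand{\sX}{\mathcal X}
\newcommand{\sG}{\mathcal G}
\newcommand{\sB}{\mathcal B}
\newcommand{\sW}{\mathcal W}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\sv}{\mathsf v}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Bellman Multicalibration for Marginalized Importance Weighting:\\
Exact Limits and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marginalized importance weights are Bellman calibrated if they satisfy the
adjoint Bellman equation against functions of their own values. Constant weights
already pass this test. Bellman multicalibration requires the same balance
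within subgroups and along additional features. We determine when it can be
attained from offline transitions, and at what rate. First, in every Markov
decision process, the smallest multicalibration error that can be guaranteed
with weights capped at \(M\) is exactly the largest flow that histogram Bellman
calibration discards at that cap. One penalized estimator attains this limit up
to a statistical error and certifies its own error, with no coverage,
realizability, or completeness assumption. Second, suppose that an initial
estimate ranks the occupancy ratio correctly up to a factor \(h\). Up to
logarithms, the minimax multicalibration error has the supervised rate
\(n^{-1/3}\) if and only if \((h-1)/(h+1)\le\sqrt{1-\gamma}\). Beyond this
threshold the rate is \(n^{-(p_\star-1)/(2p_\star-1)}\), where \(p_\star\)
solves a scalar equation. The estimator attains both rates without knowing
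\(h\). The number \(p_\star\) is also the exact moment index of isotonic Bellman
calibration, which beyond the threshold can turn nearly constant weights into
weights of arbitrarily large variance.
\end{abstract}

\section{Introduction}

Off-policy evaluation by marginalized importance weighting rests on the
discounted occupancy ratio, which turns averages over logged state--action pairs
into averages under a target policy \citep{liu2018,nachum2019,uehara2020}. The
data contain no labels for this ratio. They do allow one to test a proposed
weight against the balance identities implied by the adjoint Bellman equation.

\citet{vdl2026cal} use these identities to post-process an initial estimate.
Their isotonic Bellman calibration keeps the ranking of the estimate and changes
its magnitudes until balance holds against all functions of the weight itself.
The calibration error decays at the rate \(n^{-1/3}\) under smoothing and
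regularity conditions. Calibration alone is a weak property, however: the weight
\(\omega\equiv1\) is perfectly calibrated in every problem. Their paper closes
by proposing multicalibration with respect to further features or subgroups as
an extension.

In supervised learning, this extension is always possible and costs nothing in
the exponent \citep{hkrr2018,gupta2022,collina2026batch}. Two difficulties arise
for occupancy ratios. The target of calibration is the Bellman image of the
weight, so it moves whenever the weight is corrected. In addition, balancing a
feature may force the weight far above the true ratio, even when the true ratio
is bounded and the initial estimate is accurate.

We show that, for a fixed set of features, the first difficulty has no
statistical cost beyond logarithms. The second has a cost that can be read off
from one-dimensional Bellman calibration. We then compute this cost under the
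premise that motivates isotonic calibration, namely that the initial estimate
ranks state--action pairs approximately correctly.

\medskip
\noindent\textbf{Contributions.}
\begin{enumerate}[leftmargin=1.5em,topsep=0.2em,itemsep=0.25em]
\item We give an \textbf{assumption-free oracle inequality} for Bellman
multicalibration, together with a data-dependent upper confidence bound on the
error (Theorem~\ref{thm:oracle}). Its leading term is the flow lost by clipped
histogram calibration. Under one-step smoothing it gives the rate \(n^{-1/3}\),
uniformly in the discount factor.

\item We prove an \textbf{instance-wise converse}. In every MDP, the leading
term is unavoidable for capped weights, with constant one and with a single
nonconstant feature (Theorem~\ref{thm:converse}).

\item We find the \textbf{minimax rate under approximate ranking}, up to
logarithms, for every discount factor and every ranking error
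(Theorem~\ref{thm:minimax}). The rate changes at the point where the variance of
isotonic Bellman calibration ceases to be bounded (Theorem~\ref{thm:iso}).
\end{enumerate}
These results are statistical. We measure calibration in \(L^1\), allow
randomized rounding of the weights, and do not claim that the estimator can be
computed in polynomial time.

\subsection{Related work}

\paragraph{Occupancy-ratio estimation.}
Minimax methods balance a critic class over a prescribed class of weights
\citep{nachum2019,uehara2020,uehara2021}. Their guarantees require that class to
contain a suitable weight. Fitted occupancy-ratio evaluation \citep{vdl2026fore}
and adjoint Bellman tournaments \citep{vdl2026tour} avoid completeness
conditions, with errors governed by how well the class approximates the true
ratio. In our setting the true ratio need not be consistently estimable, and the
existence of a learnable balancing weight has to be proved. Bellman calibration
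is due to \citet{vdl2025cal} for value functions and to \citet{vdl2026cal} for
ratios. Both papers test only against functions of the prediction.

\paragraph{Aggregation and hardness.}
\citet{xie2021} use state aggregation to learn under value realizability and a
strong coverage condition. \citet{foster2022} show that ordinary concentrability
does not suffice. \citet{jia2024} show that policy evaluation under value
realizability is governed by the concentrability of an aggregated model. Our
lost-mass profile is a discounted analogue of their coefficient, and our lower
bounds borrow from these two papers the device of hiding latent states inside
large blocks. Their results concern a scalar value. They neither construct
calibrated weights nor determine a calibration rate.
Lemma~\ref{lem:young} is a perturbed \(L^q\) form of the contraction of the
Bellman operator in occupancy norms \citep{tsitsiklis1997,vdl2025fqe}.

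\paragraph{Multicalibration.}
Multicalibration was introduced by \citet{hkrr2018}.
\citet{collina2026online,collina2026batch} show that the cube-root rate is
optimal in the online and batch supervised problems. We borrow from their lower
bounds the idea of approximating thresholds by a few signed features, in order
to force fine level sets. Randomizing between adjacent levels at a sign change
is the hedging rule of online calibration \citep{fosterhart2021,gupta2022}, and
fixed-point arguments for calibration go back to \citet{kakade2008}.
\citet{perdomo2025} studies multicalibration when outcomes react to
predictions, using an online-to-batch mixture. A mixture does not suffice here,
because its level sets must be tested against the Bellman image of the whole
mixture. We instead take a fixed point in the coefficients of the hedging rule.

\section{Discounted occupancy ratios and Bellman multicalibration}

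\subsection{Discounted MDPs and balance moments}

Let \(\sX\) be a standard Borel space of state--action pairs and let
\(\gamma\in(0,1)\). A target policy induces an initial law \(\mu_0\) and a
transition kernel \(P\) on \(\sX\). Its normalized occupancy is
\(\mu_\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\mu_0P^t\). We observe \(n\ge16\)
independent copies of \((X,X^+,X_0)\), where \(X\sim\nu\),
\(X^+\mid X\sim P(\cdot\mid X)\), and \(X_0\sim\mu_0\) is independent of
\((X,X^+)\). We write \(\E f\) for \(\E f(X)\), \(\|f\|_1\) for \(\E|f|\), and
\(P_n\) for the empirical mean. We are also given a score
\(s:\sX\to\mathbb R\), such as a ratio estimate fitted on separate data. The
score may be constant.

For an integrable weight \(\omega\ge0\) and a bounded test function \(k\), the
\emph{Bellman imbalance} is
\begin{equation}
\label{eq:imbalance}
  I(\omega;k)
  =(1-\gamma)\E k(X_0)+\E\big[\omega(X)\{\gamma k(X^+)-k(X)\}\big].
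\end{equation}
In particular, \(I(\omega;1)=(1-\gamma)(1-\E\omega)\). If the occupancy ratio
\(w=d\mu_\pi/d\nu\) exists, then \(I(w;k)=0\) for every \(k\).

We allow weights to be randomized at each state--action pair. Formally, every
draw of \(X\), \(X^+\), or \(X_0\) carries its own independent uniform variable
\(\xi=(\xi_1,\xi_2)\in[0,1]^2\), called the \emph{dither}. We regard \(\xi\) as
part of \(x\). Weights and partitions may depend on it, whereas the dynamics,
the score, and the features do not. No randomness is shared across a transition.

\subsection{Multicalibration error}

Let \(\sG\) be a set of \(d\) measurable features
\(g:\sX\times[0,\infty)\to[-1,1]\) that contains the constant \(1\). Ordinary
features and subgroup indicators ignore the second argument. Define
\begin{equation}
\label{eq:mc}
  \MC(\omega)
  =\max_{g\in\sG}\ \sup_{\|\varphi\|_\infty\le1}
  I\big(\omega;\ x\mapsto g\{x,\omega(x)\}\,\varphi\{\omega(x)\}\big).
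\end{equation}
When the adjoint Bellman image
\(\mathcal B_\pi^\star\omega=d\{(1-\gamma)\mu_0+\gamma(\omega\nu)P\}/d\nu\)
exists,
\[
  \MC(\omega)=\max_{g\in\sG}\ \E\Big|\,
  \E\big[g\{X,\omega(X)\}(\mathcal B_\pi^\star\omega-\omega)(X)
  \ \big|\ \omega(X)\big]\Big|.
\]
For \(\sG=\{1\}\), this is the \(L^1\) version of the calibration error of
\citet{vdl2026cal}. Since \(\MC(0)=1-\gamma\), the errors of interest lie below
\(1-\gamma\).

Two standard arguments show what a small error provides. First, if a bounded
reward \(r\) has action-value function \(Q\), then
\(I(\omega;Q)=\int r\,d\mu_\pi-\E(\omega r)\). One weight therefore has bias at
most \(\MC(\omega)/(1-\gamma)\) for all rewards with
\((1-\gamma)Q\in\operatorname{conv}(\pm\sG)\) \citep{uehara2020}. Second,
suppose that \(\sG\) contains the Scheff\'e test
\((x,v)\mapsto\operatorname{sign}\{v-f(x)\}\) for a competing weight \(f\). With
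\(k=\operatorname{sign}(\omega-f)\), we have
\(I(f;k)-I(\omega;k)\ge(1-\gamma)\|\omega-f\|_1\) and
\(|I(f;k)|\le(1+\gamma)\|f-w\|_1\). Hence
\[
  \|\omega-w\|_1\le\frac{2\|f-w\|_1+\MC(\omega)}{1-\gamma}.
\]

\section{From Bellman calibration to multicalibration}

\subsection{Clipped calibration and the lost-mass profile}

Fix a finite measurable partition \(\Pi\) and a cap \(M>0\). For a weight \(u\)
that is constant on the cells \(A\in\Pi\), define the inflow and the clipped
histogram update by
\[
  y_A(u)=(1-\gamma)\mu_0(A)+\gamma\E\{u(X)\one_A(X^+)\},
  \qquad
  Tu=\min\{M,\ y_A(u)/\nu(A)\}\ \text{ on }A,
\]
with \(Tu=M\) on \(\nu\)-null cells. Summing over cells gives
\begin{equation}
\label{eq:contract}
  \E(Tu-Tu')_+\le\gamma\,\E(u-u')_+ .
\end{equation}
Thus \(T\) is order preserving and is a \(\gamma\)-contraction in \(L^1(\nu)\).
Its unique fixed point \(\omega_{\Pi,M}\) is population histogram Bellman
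calibration clipped at \(M\). It satisfies \(\E\omega_{\Pi,M}\le1\), and the
flow removed by clipping is
\begin{equation}
\label{eq:overflow}
  \sum_{A\in\Pi}\{y_A(\omega_{\Pi,M})-M\nu(A)\}_+
  =(1-\gamma)(1-\E\omega_{\Pi,M}).
\end{equation}

A \emph{score partition} \(\sB\) is a finite partition of \(\sX\) into preimages
of intervals under \(s\). Its \emph{lost-mass profile} is
\[
  L_\sB(M)=\sup\big\{1-\E\omega_{\Pi,M}:\ \Pi\text{ is a finite refinement of }
  \sB\big\}\in[0,1].
\]
We write \(L\) for the profile of the trivial partition. The profile involves
only ordinary Bellman calibration and does not depend on \(\sG\).

\subsection{A penalized multicalibration estimator}
\label{sec:estimator}

Fix a score partition \(\sB\), a cap \(M\ge1\), and a resolution
\(\varepsilon\in(0,1]\). Put
\[
  J=\left\lceil\frac{\log(1+M)}{\log(1+\varepsilon)}\right\rceil,
  \qquad
  v_j=\min\{(1+\varepsilon)^j-1,\ M\},\quad 0\le j\le J .
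\]
An array \(a=(a_{B,g,j})\) defines the functions
\(F_j(x)=\sum_{B\in\sB}\sum_{g\in\sG}a_{B,g,j}\one_B(x)g(x,v_j)\). Let
\(j=j(x)\) be the first index with \(F_j(x)\le\varepsilon\xi_1\), and set
\begin{equation}
\label{eq:rule}
  \omega_a(x)=
  \begin{cases}
    M, & \text{if there is no such index},\\
    0, & \text{if } j=0,\\
    v_{j-1}, & \text{if } j\ge1\text{ and }
      \xi_2F_{j-1}(x)+(1-\xi_2)F_j(x)\le\varepsilon\xi_1,\\
    v_j, & \text{otherwise}.
  \end{cases}
\end{equation}
Let \(\sW(b,M,\varepsilon)\) contain all such weights, over all real arrays
\(a\) and all score partitions with at most \(b\) cells. For a weight in this
class, define
\[
  \operatorname{pen}(\omega)
  =c_0\left[\{\chi\,P_n(1+\omega^2)\}^{1/2}+M\chi\right],
  \qquad
  \chi=\frac{b\,d\,(J+1)\log n}{n},
\]
where \(c_0\) is the universal constant in Lemma~\ref{lem:uniform}. Let
\(\MC_n\) be \eqref{eq:mc} with sample means in place of expectations. The
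estimator \(\widehat\omega\) minimizes
\[
  \MC_n(\omega)+\operatorname{pen}(\omega)
\]
over \(b,M,1/\varepsilon\in\{1,\dots,n\}\) and
\(\omega\in\sW(b,M,\varepsilon)\), with the zero weight included at zero
penalty. Denote the minimum by \(\widehat U\). It is attained because the
criterion takes finitely many values, and \(\widehat U\le1-\gamma\). We follow
the usual conventions for measurability of suprema and minimizers.

\subsection{Finite-sample guarantee and converse}

\begin{theorem}[Oracle inequality for Bellman multicalibration]
\label{thm:oracle}
There is a universal constant \(c\) such that the following holds for every MDP,
sampling distribution, score, and feature set. Let \(\sB\) be a score partition,
let \(M\ge1\) be an integer, and put \(\rho=|\sB|\,d\log^2(n)/n\). With
probability at least \(1-2n^{-2}\),
\[
  \MC(\widehat\omega)\le\widehat U\le
  (1-\gamma)L_\sB(M)
  +c\left\{\rho\int_0^ML_\sB(t)\,dt\right\}^{1/3}
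  +c\left(\frac{\rho M}{1-\gamma}\right)^{1/2}.
\]
The same bound holds if the minimization is restricted to the cap \(M\).
\end{theorem}

The theorem does not even require \(\mu_\pi\ll\nu\). Its first inequality makes
\(\widehat U\) a certificate that remains valid when coverage fails. The main
step in the proof is Lemma~\ref{lem:structure}, which shows that in every MDP
the rule \eqref{eq:rule} reaches error \((1-\gamma)L_\sB(M)+O(\varepsilon)\).
The rule has about \(d/\varepsilon\) parameters per score cell, whereas a
histogram of the features would have about \(\varepsilon^{-d}\).

The following condition is the smoothing condition of \citet{vdl2026cal},
imposed on each transition density. Here
\(\|f\|_{\psi_1}=\inf\{t>0:\E e^{|f|/t}\le2\}\).

\begin{enumerate}[label=\textbf{A\arabic*},ref=A\arabic*,leftmargin=2.2em,series=cond]
\item\label{cond:smooth}\textit{One-step smoothing.}
\(\|d\mu_0/d\nu\|_{\psi_1}\le K_{\rm sm}\) and
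\(\sup_x\|dP(\cdot\mid x)/d\nu\|_{\psi_1}\le K_{\rm sm}\).
\end{enumerate}

\begin{corollary}[The supervised rate under smoothing]
\label{cor:smooth}
Under Condition~\ref{cond:smooth}, with probability at least \(1-2n^{-2}\),
\(\MC(\widehat\omega)\le c\,(K_{\rm sm}d/n)^{1/3}\log n\), where \(c\) is
universal.
\end{corollary}

We next show that the leading term of Theorem~\ref{thm:oracle} is exact in each
MDP. A learner tailored to one MDP could simply return \(w\), so we must hide
the names of the states. A \emph{relabeled copy} of an MDP is obtained by
attaching to each \(x\), dither included, an index drawn uniformly from a finite
set at every step, and then applying a bimeasurable bijection. The copy receives
a new dither. The old dither, the index, and the new dither together are again
independent atomless noise, so every copy has the same profile \(L\).

\begin{theorem}[Instance-wise converse]
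\label{thm:converse}
Fix any MDP and sampling distribution, and any \(M>0\), \(n\), and \(\eta>0\).
There are relabeled copies with a common space and sampling distribution, and a
feature \(g\) with values in \([0,1]\) that ignores the weight, with the
following property. For \(\sG=\{1,g\}\), every estimator \(\widetilde\omega\)
with values in \([0,M]\) satisfies
\[
  \E\,\MC(\widetilde\omega)\ge(1-\gamma)L(M)-\eta
\]
on at least one of the copies.
\end{theorem}

For every integer cap \(M\), the best error that can be guaranteed over feature
sets of a given size \(d\ge2\) and over relabelings therefore converges to
\((1-\gamma)L(M)\) as \(n\to\infty\). In particular, consistent multicalibration
with weights at most \(M\) is possible if and only if no histogram Bellman
calibration needs weights above \(M\).

\section{Minimax rates under approximate ranking}

\subsection{Ranking error and the critical exponent}

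We now drop all smoothing assumptions on the dynamics and use the score instead.

\begin{enumerate}[label=\textbf{A\arabic*},ref=A\arabic*,leftmargin=2.2em,resume=cond]
\item\label{cond:cover}\textit{Coverage.} The ratio \(w\) exists and \(w\le C\).
\item\label{cond:rank}\textit{Approximate ranking.} For some \(h>1\) and all
\(x,x'\) outside a \(\nu\)-null set, \(s(x)\le s(x')\) implies
\(w(x)\le h\,w(x')\).
\end{enumerate}
Condition~\ref{cond:rank} allows the score to misorder two pairs whose ratios
are within a factor \(h\). It places no restriction on the magnitudes of the
score. Put \(\delta=(h-1)/(h+1)\). The condition holds, for example, if some
nondecreasing function of the score lies between \((1-\delta)w\) and
\((1+\delta)w\).

For \(p>1\), the strictly concave function
\begin{equation}
\label{eq:D}
  D_p(z)=1+p(z-1)-\gamma z^p,\qquad z>0,
\end{equation}
has two roots \(z_-(p)<1<z_+(p)\). By Lemma~\ref{lem:roots}, their ratio
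decreases from \(\infty\) to \(1\) as \(p\) increases. The \emph{critical
exponent} \(p_\star=p_\star(\gamma,h)\) is the unique solution of
\(z_+(p)/z_-(p)=h\). The roots of \(D_2\) are \((1\pm\sqrt{1-\gamma})/\gamma\),
so
\[
  p_\star\ge2\quad\Longleftrightarrow\quad\delta\le\sqrt{1-\gamma}.
\]

\subsection{The minimax rate}

Define the minimax risk
\[
  \mathfrak R_n(d)=\sup_{\sX,\,s,\,|\sG|\le d}\ \inf_{\widetilde\omega}\
  \sup_{(\nu,\mu_0,P)}\ \E\,\MC(\widetilde\omega).
\]
The inner supremum is over problems satisfying Conditions~\ref{cond:cover}
and~\ref{cond:rank}. The infimum is over all possibly randomized estimators that
return a nonnegative integrable weight. No cap is imposed.

\begin{theorem}[Minimax rate of Bellman multicalibration]
\label{thm:minimax}
Fix \(\gamma\in(0,1)\), \(h>1\), and \(C\ge\max\{4,h\}\). Let
\[
  \beta=
  \begin{cases}
    1/3, & \delta\le\sqrt{1-\gamma},\\[2pt]
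    (p_\star-1)/(2p_\star-1), & \delta>\sqrt{1-\gamma}.
  \end{cases}
\]
There are positive constants \(c_1,c_2,c_3\), depending only on
\((\gamma,h,C)\), such that for all sufficiently large \(n\) and all
\(d\ge c_3\log^4n\),
\[
  c_1\frac{n^{-\beta}}{\log n}
  \ \le\ \mathfrak R_n(d)\ \le\
  c_2\left(\frac{d\log^5n}{n}\right)^{\beta}.
\]
The upper bound holds for every \(d\) and is attained by \(\widehat\omega\),
which uses neither \(h\) nor \(C\). The lower bound holds with \(\nu\) known and
with features that ignore the weight.
\end{theorem}

With polylogarithmically many features, error \(\varepsilon\) thus requires
\(\varepsilon^{-1/\beta}\) transitions, up to logarithms. Since
\(1/\beta=2+\max\{1,(p_\star-1)^{-1}\}\), Lemma~\ref{lem:roots} gives
\[
  \frac1\beta\ \ge\ 2+\frac{\gamma\delta^2}{2(1-\gamma)} .
\]
Any finite ranking error permits a polynomial rate, but for fixed \(h>1\) the
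degree of the polynomial grows at least linearly with the horizon. At
\(\gamma=0.99\), the supervised rate holds exactly for \(h\le11/9\), and
\(h=2\) already gives \(1/\beta\ge7.5\).

The lower bound has a simple mechanism. One feature forces the weights to send
flow of order \(\varepsilon\) through a set of probability at most
\(\varepsilon^{q_\star}\), where \(q_\star=p_\star/(p_\star-1)\). The target
policy itself hardly visits this set. The remaining features force the weights
to take order \(1/\varepsilon\) distinct values downstream. Calibrating those
values requires learning how the flow divides among them, which takes order
\(1/\varepsilon\) observations from the rare set.

\subsection{Moments of isotonic Bellman calibration}

The same exponent describes the procedure of \citet{vdl2026cal}. Suppose that
the score takes finitely many values, each with positive \(\nu\)-probability. A
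\emph{population isotonic calibration} is a fixed point \(\omega_{\rm iso}\) of
the map that sends \(u\) to the \(\nu\)-weighted isotonic regression of
\(y_A(u)/\nu(A)\) over the level sets \(A\) of the score.

\begin{theorem}[Exact moment index]
\label{thm:iso}
Let \(p>1\) and \(C\ge h\). The supremum of \(\E\omega_{\rm iso}^p\) over such
problems with \(w>0\) that satisfy Conditions~\ref{cond:cover}
and~\ref{cond:rank} is finite if and only if \(p<p_\star\). For
\(p\ge p_\star\), it is infinite even over finite MDPs whose initial estimate is
arbitrarily close to the constant \(1\).
\end{theorem}

In particular, the variance of the calibrated weights is uniformly bounded if
and only if \(\delta<\sqrt{1-\gamma}\). There is no such effect at \(\gamma=0\),
where population calibration averages the true ratio and so never exceeds \(C\).

\section{Conclusion}

Bellman multicalibration is limited by the mass that one-dimensional Bellman
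calibration pushes above a cap. When this mass is negligible, as under one-step
smoothing, additional features can be balanced at the supervised rate. When only
an approximate ranking is available, the mass can decay polynomially, and the
supervised rate survives exactly up to relative ranking error
\(\sqrt{1-\gamma}\).

Three questions remain. Our estimator solves a nonconvex problem, and we do not
know whether its guarantee can be attained in polynomial time. Our bounds are
polynomial in \(d\), whereas logarithmic dependence is possible in supervised
learning. Finally, the rate for the \(L^2\) multicalibration error may have a
different threshold.

\appendix

\section{Proofs of the oracle inequality and its converse}

In this section, \(c\) denotes a universal constant that may change from line to
line.

\subsection{Existence of a low-dimensional multicalibrated weight}

\begin{lemma}[Population construction]
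\label{lem:structure}
Fix a score partition \(\sB\), a cap \(M\ge1\), and
\(0<\varepsilon\le(1-\gamma)/6\). There is an array \(a\) such that
\[
  \MC(\omega_a)\le(1-\gamma)L_\sB(M)+18\varepsilon,
  \qquad
  \E\omega_a^2\le2\int_0^ML_\sB(t)\,dt+\frac{12M\varepsilon}{1-\gamma}.
\]
\end{lemma}

\begin{proof}
Let \(S_a\subseteq\{\omega_a=M\}\) be the set on which the first case of
\eqref{eq:rule} applies. Define an imbalance in which flow entering \(S_a\) is
discarded, and the amount discarded:
\begin{align*}
  I_a(k)&=(1-\gamma)\E(k\one_{S_a^c})(X_0)
    +\gamma\E\{\omega_a(X)(k\one_{S_a^c})(X^+)\}-\E(\omega_ak),\\
  \Lambda_a&=(1-\gamma)\mu_0(S_a)+\gamma\E\{\omega_a(X)\one_{S_a}(X^+)\}.
\end{align*}
Then \(|I(\omega_a;k)-I_a(k)|\le\Lambda_a\) whenever \(|k|\le1\), and
\begin{equation}
\label{eq:mass}
  I_a(1)=(1-\gamma)(1-\E\omega_a)-\Lambda_a .
\end{equation}
Let \(R(a)\) be the array with entries
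\(R_{B,g,j}(a)=I_a\big(\one_B\,g(\cdot,v_j)\one\{\omega_a=v_j\}\big)\).

\emph{Step 1: a fixed point.} Fix \(a\) and a state--action pair. For almost
every dither, none of the comparisons in \eqref{eq:rule} is an equality. The
value \(\omega_a(x)\) and membership of \(x\) in \(S_a\) are then locally
constant in \(a\). By bounded convergence, \(R\) is continuous. Let
\[
  \mathcal K=\Big\{a:\ \sum_{g\in\sG}\max_{B,j}|a_{B,g,j}|\le1\Big\}.
\]
By Brouwer's theorem, some \(a\in\mathcal K\) equals the Euclidean projection of
\(a+R(a)\) onto \(\mathcal K\). This \(a\) maximizes
\(a'\mapsto\langle R(a),a'\rangle\) over \(\mathcal K\), so
\begin{equation}
\label{eq:vi}
  e:=\max_{g\in\sG}\sum_{B,j}|R_{B,g,j}(a)|=\langle R(a),a\rangle=I_a(k_a),
  \qquad
  k_a:=\sum_{j=0}^JF_j\one\{\omega_a=v_j\}.
\end{equation}
Write \(\omega=\omega_a\), and note that \(|F_j|\le1\) for all \(j\).

\emph{Step 2: hedging.} Fix the state--action pair and \(\xi_1\), put
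\(t=\varepsilon\xi_1\), and let \(\E_2\) average over \(\xi_2\). We claim that
\begin{equation}
\label{eq:hedge}
  \E_2(k_a\one_{S_a^c})\le\varepsilon,
  \qquad
  \E_2(\omega k_a)\ge-\varepsilon(1+\E_2\omega).
\end{equation}
On \(S_a\), the two left-hand sides are \(0\) and \(MF_J\ge0\). If \(j=0\), they
are \(F_0\le t\) and \(0\). Otherwise \(F_{j-1}>t\ge F_j\), and the rule selects
\(v_{j-1}\) with probability \(\lambda=(t-F_j)/(F_{j-1}-F_j)\). Thus
\(\E_2k_a=t\), and
\[
  \E_2(\omega k_a)=v_{j-1}t+(1-\lambda)(v_j-v_{j-1})F_j
  \ge-\varepsilon(1+v_{j-1}).
\]
This proves \eqref{eq:hedge}. The dither of \(X^+\) is independent of everything
else, so \eqref{eq:vi} and \eqref{eq:hedge} give
\(e\le2\varepsilon(1+\E\omega)\). Since \(1\in\sG\), we have \(|I_a(1)|\le e\),
and \eqref{eq:mass} gives \((1-\gamma)(\E\omega-1)\le e\). With
\(\varepsilon\le(1-\gamma)/6\), these two inequalities imply \(\E\omega\le2\)
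and \(e\le6\varepsilon\).

\emph{Step 3: comparison with clipped calibration.} Let \(\Pi\) consist of the
nonempty sets \(A=B\cap\{\omega=v_j\}\), and let \(T\) be its clipped update. If
\(j<J\), then \(A\) does not meet \(S_a\), so
\(y_A(\omega)=v_j\nu(A)+R_{B,1,j}\). If \(j=J\), then
\(y_A(\omega)\ge M\nu(A)+R_{B,1,J}\). In both cases
\(\nu(A)|T\omega-\omega|\le|R_{B,1,j}|\) on \(A\). Hence
\(\|T\omega-\omega\|_1\le e\), and contraction gives
\[
  \|\omega-\omega_{\Pi,M}\|_1\le e/(1-\gamma).
\]
Because \(\Pi\) refines \(\sB\), \eqref{eq:mass} now yields
\(\Lambda_a\le(1-\gamma)L_\sB(M)+2e\). Therefore
\(\MC(\omega)\le e+\Lambda_a\le(1-\gamma)L_\sB(M)+18\varepsilon\).

\emph{Step 4: second moment.} For \(t\le M\), iterating both clipped updates
from zero shows that \(\omega_{\Pi,t}\le\min\{t,\omega_{\Pi,M}\}\). Thus
\(\E(\omega_{\Pi,M}-t)_+\le\E\omega_{\Pi,M}-\E\omega_{\Pi,t}\le L_\sB(t)\).
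Integrating in \(t\) gives \(\E\omega_{\Pi,M}^2\le2\int_0^ML_\sB(t)\,dt\).
Finally,
\(\E\omega^2\le\E\omega_{\Pi,M}^2+2M\|\omega-\omega_{\Pi,M}\|_1\).
\end{proof}

\subsection{Proof of the oracle inequality}

We use Theorem~6 of \citet{maurer2009} in the following form. Suppose that a
class of \([0,1]\)-valued functions has at most \(\mathcal N\) distinct
restrictions to any \(2n\) points, where \(n\ge16\). Put
\(u=\log(10\mathcal N/\eta)\), and let \(V_n\) denote sample variance. With
probability at least \(1-\eta\), every \(f\) in the class satisfies
\begin{equation}
\label{eq:mp}
  \E f-P_nf\le\{18V_n(f)u/n\}^{1/2}+15u/(n-1).
\end{equation}

\begin{lemma}[Uniform deviation]
\label{lem:uniform}
There is a universal \(c_0\) such that, with probability at least \(1-n^{-2}\),
\(|\MC(\omega)-\MC_n(\omega)|\le\operatorname{pen}(\omega)\) for every candidate
in Section~\ref{sec:estimator}.
\end{lemma}

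\begin{proof}
For the zero weight, both errors equal \(1-\gamma\). Fix
\((b,M,\varepsilon)\) and put \(D=bd(J+1)\). By linearity, it suffices to take
\(\varphi\in\{-1,1\}^{J+1}\) in \eqref{eq:mc}. For
\(k=g(\cdot,\omega)\varphi(\omega)\), consider
\[
  Z=(1-\gamma)k(X_0)+\omega(X)\{\gamma k(X^+)-k(X)\},
  \qquad |Z|\le1+2\omega(X)\le3M .
\]
A set of \(2n\) observations contains \(6n\) points of \(\sX\). Score partitions
divide them in at most \((6n+1)^b\) ways. Given the division, the weights at
these points are determined by at most \(6n(2J+1)\) affine inequalities in
\(a\in\mathbb R^D\). By Sauer's lemma, these inequalities have at most
\(\{6n(2J+1)+1\}^{D+1}\) patterns. There are \(d2^{J+1}\) choices of
\((g,\varphi)\), and \(J\) is at most polynomial in \(n\). Hence
\(\log\mathcal N\le cD\log n\).

Apply \eqref{eq:mp} to \((Z+3M)/(6M)\) with \(\eta=n^{-5}\), and use
\(V_n(Z)\le cP_n(1+\omega^2)\). The class is closed under \(Z\mapsto-Z\), so the
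bound is two-sided. A union bound over the \(n^3\) triples
\((b,M,\varepsilon)\) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
On the event of Lemma~\ref{lem:uniform}, every candidate \(\omega\) satisfies
\[
  \MC(\widehat\omega)\le\widehat U\le\MC(\omega)+2\operatorname{pen}(\omega).
\]
Put \(V=\int_0^ML_\sB(t)\,dt\) and
\(\varepsilon_0=(\rho V)^{1/3}+(\rho M)^{1/2}\). Since \(L_\sB(t)\ge1-t\), we
have \(V\ge1/2\). If \(\varepsilon_0>(1-\gamma)/6\), the claim follows from
\(\widehat U\le1-\gamma\).

Otherwise, take \(\varepsilon=1/\lceil1/\varepsilon_0\rceil\), which lies in
\([\varepsilon_0/2,\varepsilon_0]\). Since \(1/n\le\rho\le\rho M\le1\), each of
\(|\sB|\), \(M\), and \(1/\varepsilon\) is at most \(n\). The weight \(\omega\)
of Lemma~\ref{lem:structure} is therefore a candidate, with
\(\chi\le c\rho/\varepsilon\). It does not depend on the data. By Bernstein's
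inequality, \(P_n\omega^2\le2\E\omega^2+cM^2\log(n)/n\) with probability at
least \(1-n^{-2}\). On this event,
\[
  \operatorname{pen}(\omega)
  \le c\left\{\Big(\frac{\rho V}{\varepsilon}\Big)^{1/2}
  +\Big(\frac{\rho M}{1-\gamma}\Big)^{1/2}+\frac{\rho M}{\varepsilon}\right\}
  \le c\,\varepsilon_0+c\Big(\frac{\rho M}{1-\gamma}\Big)^{1/2}.
\]
Adding the bound on \(\MC(\omega)\) proves the theorem. The argument used only
the zero weight and a candidate with cap \(M\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
Let \(\omega=\omega_{\Pi,M}\). Since \(\E\omega\le1\), convexity gives
\(\|\mathcal B_\pi^\star\omega\|_{\psi_1}\le K_{\rm sm}\). By
\eqref{eq:overflow} and Jensen's inequality,
\[
  (1-\gamma)(1-\E\omega)\le\E(\mathcal B_\pi^\star\omega-M)_+
  \le2K_{\rm sm}e^{-M/K_{\rm sm}}.
\]
Necessarily \(K_{\rm sm}\ge1\), and we may assume \(K_{\rm sm}\le n\). Take the
trivial partition and \(M=\lceil K_{\rm sm}\log n\rceil\), so that
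\((1-\gamma)L(M)\le2K_{\rm sm}/n\). If \((\rho M)^{1/3}\le1-\gamma\), both
statistical terms in Theorem~\ref{thm:oracle} are at most \(c(\rho M)^{1/3}\).
Otherwise, \(\widehat U\le1-\gamma\le(\rho M)^{1/3}\).
\end{proof}

\subsection{Proof of the instance-wise converse}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Choose \(\Pi\) such that \(\omega^\star=\omega_{\Pi,M}\) satisfies
\(\Lambda:=(1-\gamma)(1-\E\omega^\star)\ge(1-\gamma)L(M)-\eta/2\). Let \(u\) be
constant on cells, with values in \([0,M]\). By \eqref{eq:contract},
\[
  \E(u-\omega^\star)_+\le\E(u-Tu)_++\gamma\E(u-\omega^\star)_+ .
\]
Since \(u\le M\), we also have \(\sum_AI(u;\one_A)_-=\E(u-Tu)_+\). Maximizing
over functions \(g\) that are constant on cells, with values in \([0,1]\), gives
\[
  \max_gI(u;g)=I(u;1)+\sum_AI(u;\one_A)_-
  \ge(1-\gamma)\{1-\E u+\E(u-\omega^\star)\}=\Lambda .
\]
The map \((u,g)\mapsto I(u;g)\) is affine in each argument on a product of
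finite-dimensional cubes. By the minimax theorem, a single \(g\) satisfies
\(I(u;g)\ge\Lambda\) for all such \(u\).

Because of the dither, \(\nu\) is atomless. Each cell \(A\) of positive mass,
equipped with \(\nu(\cdot\mid A)\), is therefore Borel isomorphic to the circle
\(\mathbb R/\mathbb Z\) with Lebesgue measure
\citep[Theorem~17.41]{kechris1995}. Let \(R_t\) rotate every such cell by \(t\)
and fix the null cells. For \(\mathbf t\in[0,1)^N\), define a copy by the
bijection \((x,i)\mapsto(R_{t_i}x,i)\) of \(\sX\times\{1,\dots,N\}\). All these
copies have the same sampling distribution and the same feature \(g\). In copy
\(\mathbf t\), with \(\widetilde\omega\) averaged over its new dither,
\[
  I(\widetilde\omega;g)=(1-\gamma)\E g(X_0)
  +\frac1N\sum_{i=1}^N\int\widetilde\omega(R_{t_i}x,i)\,(\gamma Pg-g)(x)\,
  \nu(dx).
\]

Draw \(\mathbf t\) uniformly, and condition on the data and on any randomness in
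the estimator. At most \(3n\) indices appear in the data. For every other index,
\(t_i\) is still uniform, and averaging over it replaces
\(\widetilde\omega(\cdot,i)\) by its cell averages. Making the same replacement
at an observed index changes the integral by at most \(M\), because
\(|\gamma Pg-g|\le1\). The conditional mean of \(I(\widetilde\omega;g)\) is thus
at least \(I(u;g)-3nM/N\) for some cellwise constant \(u\) with values in
\([0,M]\). Take \(N>6nM/\eta\) and use
\(\MC(\widetilde\omega)\ge I(\widetilde\omega;g)\).
\end{proof}

\section{Upper bounds under approximate ranking}

From now on, constants may depend on \((\gamma,h,C)\), and \(q=p/(p-1)\).

\begin{lemma}[The critical exponent]
\label{lem:roots}
The map \(p\mapsto z_+(p)/z_-(p)\) is a smooth bijection from \((1,\infty)\)
onto \((1,\infty)\) with negative derivative. Moreover,
\(p_\star-1\le2(1-\gamma)/(\gamma\delta^2)\).
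\end{lemma}

\begin{proof}
We have \(D_p(0)<0<D_p(1)\) and \(D_p(z)\to-\infty\) as \(z\to\infty\). By strict
concavity there are two simple roots. At a root, \(u:=1+p(z-1)=\gamma z^p>0\),
and
\[
  \partial_pD_p(z)=u\left(\frac{z-1}{u}-\log z\right)
  <u\left(\frac{z-1}{z}-\log z\right)\le0 .
\]
The implicit function theorem gives \(z_+'<0<z_-'\). For fixed \(z\),
\(D_p(z)\to(1-\gamma)z>0\) as \(p\downarrow1\), and \(D_p(z)<0\) for large \(p\)
unless \(z=1\). This gives the range.

For the last claim, let \(Z=1\pm\delta\) with equal probabilities and let
\(p=p_\star\). Choose \(m>0\) so that \(mZ\in\{z_-,z_+\}\). Then
\(\gamma m^p\E Z^p=1+p(m-1)\le m^p\). Hence
\(1/\gamma\ge\E Z^p\ge1+(p-1)\E(Z\log Z)\ge1+(p-1)\delta^2/2\), by Pinsker's
inequality.
\end{proof}

\begin{lemma}[Perturbed occupancy inequality]
\label{lem:young}
Let \(\kappa\ge0\). Suppose that \(\tau\ge0\) vanishes where \(w\) does, and
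that \(D_p(\tau/w)\ge p\kappa\) where \(w>0\). Then every bounded \(g\ge0\)
satisfies
\[
  \E\big[\tau(X)g(X)^{q-1}\{g(X)-\gamma g(X^+)\}\big]
  \ge\frac{1-\gamma}{q}\E g(X_0)^q+\kappa\,\E(wg^q).
\]
\end{lemma}

\begin{proof}
For \(z,a,b\ge0\), Young's inequality gives \(za^{q-1}b\le z^pa^q/p+b^q/q\).
Consequently,
\[
  za^{q-1}(a-\gamma b)\ge\frac{a^q-\gamma b^q}{q}+\frac{D_p(z)}{p}a^q .
\]
Take \(z=\tau(X)/w(X)\), \(a=g(X)\), and \(b=g(X^+)\). Multiply by \(w(X)\),
integrate, and use \(I(w;g^q)=0\).
\end{proof}

Let \(\tau_0(x)\) be the supremum of \(w(x')\) over the nonexceptional \(x'\)
with \(s(x')\le s(x)\), where \(\sup\emptyset=0\). This is a nondecreasing
function of the score. Under Conditions~\ref{cond:cover} and~\ref{cond:rank},
\begin{equation}
\label{eq:envelope}
  0\le\tau_0\le C,\qquad w\le\tau_0\le hw\quad\nu\text{-almost surely}.
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:minimax}]
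Put \(\theta=\min\{1,p_\star-1\}\), so that \(\beta=\theta/(1+2\theta)\). Round
\(\tau_0\) up to the grid \(\{n^{-2}(1+1/\log n)^i:i\ge0\}\), and call the
result \(\tau_1\). Its level sets form a score partition \(\sB\) with
\(|\sB|\le c\log^2n\). Let \(h_n=h(1+1/\log n)\) and
\(p=\min\{2,p_\star(\gamma,h_n)\}\). By Lemma~\ref{lem:roots},
\(p-1\ge\theta-c/\log n\), and the roots \(z_\pm=z_\pm(p)\) satisfy
\(z_+/z_-\ge h_n\). The function \(\tau=z_-\tau_1\) therefore satisfies
\[
  0<\tau\le2C,\qquad z_-w\le\tau\le z_+w+n^{-2}.
\]

Fix a refinement \(\Pi\) of \(\sB\) and a cap \(t\). Put
\(\omega=\omega_{\Pi,t}\), \(\lambda=t/(2C)\), and
\[
  g=\min\{1,\ \omega/(\lambda\tau)\}^{p-1}.
\]
The function \(g\) is constant on cells and equals \(1\) where \(\omega=t\). All
other cells are exactly balanced. Hence
\(I(\omega;g)=I(\omega;1)=(1-\gamma)(1-\E\omega)\).

Next, \(\omega\ge\lambda\tau g^{q-1}\), with equality unless \(g=1\). Where
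\(g(X)=1\), we have \(g(X)-\gamma g(X^+)\ge0\). Apply Lemma~\ref{lem:young} with
\(\kappa=0\) to \(\min\{\tau,z_+w\}\), which is within \(n^{-2}\) of \(\tau\).
This gives
\[
  \E[\omega(X)\{g(X)-\gamma g(X^+)\}]
  \ge\lambda\,\frac{1-\gamma}{q}\E g(X_0)^q-\lambda n^{-2}.
\]
Since \(a-\lambda a^q/q\le\lambda^{1-p}\) for all \(a\ge0\), it follows that
\(1-\E\omega\le\lambda^{1-p}+\lambda n^{-2}/(1-\gamma)\). Thus
\[
  L_\sB(t)\le c\,t^{-\theta}\quad(1\le t\le n),
  \qquad
  \int_0^ML_\sB(t)\,dt\le cM^{1-\theta}\log n\quad(1\le M\le n).
\]

Let \(n'=n/(d\log^5n)\). If \(n'\ge1\), apply Theorem~\ref{thm:oracle} with
\(M=\lceil(n')^{1/(1+2\theta)}\rceil\). Because \(\rho\log n\le c/n'\),
\[
  \widehat U\le c\big\{M^{-\theta}+(M^{1-\theta}/n')^{1/3}+(M/n')^{1/2}\big\}
  \le c\,(n')^{-\beta}.
\]
If \(n'<1\), the last bound follows from \(\widehat U\le1\). Since
\(\MC(\widehat\omega)\le1+2n\) always, the exceptional event adds at most
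\(6/n\) to the risk.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iso} for \(p<p_\star\)]
Let \(z_\pm=z_\pm(p_\star)\) and \(\tau=z_-\tau_0>0\), so that
\(z_-w\le\tau\le z_+w\). The proof of Lemma~\ref{lem:roots} shows that
\([z_-,z_+]\) lies strictly between the roots of \(D_p\). Hence
\(\kappa:=\min_{[z_-,z_+]}D_p/p>0\).

Put \(g=(\omega_{\rm iso}/\tau)^{p-1}\), so that
\(\omega_{\rm iso}=\tau g^{q-1}\). Within each level set of an isotonic
regression, the weighted residuals sum to zero and their initial partial sums
are nonnegative. On each such set, \(g\) is nonincreasing in the score.
Summation by parts gives \(I(\omega_{\rm iso};g)\ge0\). By
Lemma~\ref{lem:young},
\[
  \kappa\,\E(wg^q)\le(1-\gamma)\E\{g(X_0)-g(X_0)^q/q\}\le(1-\gamma)/p .
\]
Therefore
\(\E\omega_{\rm iso}^p=\E(\tau^pg^q)\le z_+C^{p-1}(1-\gamma)/(p\kappa)\).
\end{proof}

\section{Lower bounds under approximate ranking}

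\subsection{A critical tree}

All MDPs in this section have one action. Write \(z_\pm=z_\pm(p_\star)\) and
\(q_\star=p_\star/(p_\star-1)\). Let \((\alpha_-,\alpha_+)\) be the probability
vector with \(\sum_\sigma\alpha_\sigma z_\sigma=1\). Then
\(\lambda_\sigma=\alpha_\sigma z_\sigma\) is also a probability vector.
Averaging the equations \(D_{p_\star}(z_\sigma)=0\) gives
\begin{equation}
\label{eq:critical}
  \gamma\sum_\sigma\alpha_\sigma z_\sigma^{p_\star}
  =\gamma\sum_\sigma\lambda_\sigma z_\sigma^{p_\star-1}=1 .
\end{equation}
For a word \(\sv=\sigma_1\cdots\sigma_t\) over \(\{-,+\}\), put
\[
  Z_\sv=\prod_{i=1}^tz_{\sigma_i},
  \qquad
  \mu_\sv=(1-\gamma)\gamma^t\prod_{i=1}^t\alpha_{\sigma_i}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:iso} for \(p\ge p_\star\)]
Fix a depth \(D\). The states are the pairs \((\sv,\sigma)\) with
\(|\sv|\le D\), together with an absorbing state \(\dagger\). The chain starts
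at the empty word. On entering a node, it draws the type \(\sigma\) from
\(\alpha\). From \((\sv,\sigma)\) it moves to the node \(\sv\sigma\), or to
\(\dagger\) if \(|\sv|=D\). Let \(\nu(\sv,\sigma)=\mu_\sv\lambda_\sigma\) and
\(\nu(\dagger)=\gamma^{D+1}\). Then \(w(\sv,\sigma)=1/z_\sigma\) and
\(w(\dagger)=1\). Hence \(w\le h\), and every score satisfies
Condition~\ref{cond:rank}.

Define \(\omega(\sv,\sigma)=Z_\sv\) and \(\omega(\dagger)=1\). The inflow to the
root is \(1-\gamma\). The inflow to the node \(\sv\sigma\) is
\(\gamma Z_\sv\mu_\sv\lambda_\sigma=Z_{\sv\sigma}\mu_{\sv\sigma}\), and the
inflow to \(\dagger\) is \(\gamma^{D+1}\). Thus \(\omega\) balances every node,
and hence each of its own level sets. It is therefore a population isotonic
calibration for any score that is a strictly increasing function of \(\omega\).
Such a score can be arbitrarily close to \(1\). By \eqref{eq:critical},
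\(\E\omega^{p_\star}\ge(1-\gamma)(D+1)\), which is unbounded in \(D\). The same
follows for all larger \(p\).
\end{proof}

\subsection{Approximating thresholds by few features}

\begin{lemma}
\label{lem:codes}
Let \(R=\lceil\log_2(K+1)\rceil\). There are \(O(R^4)\) functions
\(g_l:\{1,\dots,K\}\to\{-1,1\}\), including the constant \(1\), and coefficients
\(c_{j,l}\) with \(\sum_l\max_j|c_{j,l}|\le2R+1\), such that
\[
  \Big|\sum_lc_{j,l}\,g_l(i)-\big(2\cdot\one\{i>j\}-1\big)\Big|\le\frac12,
  \qquad 1\le i\le K,\quad0\le j\le K .
\]
\end{lemma}

\begin{proof}
By Hoeffding's inequality and a union bound, for some \(\ell=O(R^3)\) we can
assign a vector \(e(u)\in\{-1,1\}^\ell\) to each binary word \(u\) of length at
most \(R\), with \(|\langle e(u),e(u')\rangle|\le\ell/(4R)\) for \(u\ne u'\).
Writing \(i\) and \(j\) with \(R\) bits,
\[
  \one\{i>j\}=\sum_{t:\,j_t=0}\one\{i_1\cdots i_t=j_1\cdots j_{t-1}1\}.
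\]
Replace each indicator on the right by
\(\langle e(i_1\cdots i_t),e(j_1\cdots j_{t-1}1)\rangle/\ell\). This changes the
sum by at most \(1/4\). Take as features the constant and the \(R\ell\)
coordinates of the vectors \(e(i_1\cdots i_t)\). The constant has coefficient
\(-1\), and all other coefficients are at most \(2/\ell\) in absolute value.
\end{proof}

\subsection{Proof of the minimax lower bound}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:minimax}]
Let \(\varepsilon=c_\star n^{-\beta}\), where the small constant \(c_\star\) is
chosen in Step~4. Let \(K\) be the largest even integer not exceeding
\((1-\gamma)/(2000\varepsilon)\). Put
\[
  (\eta_0,\eta_1)=(\varepsilon,0)\ \text{ if }p_\star\ge2,
  \qquad
  (\eta_0,\eta_1)=(0,1/2)\ \text{ if }p_\star<2 .
\]
The unknown parameters are an integer \(N\ge1\) and a vector
\(\vartheta\in\{-1,1\}^K\) with \(\vartheta_{2l}=-\vartheta_{2l-1}\). Thus
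\(\vartheta\) has \(K/2\) free signs.

\emph{Step 1: the instances.} Give the word \(\sv\) the height
\(H_\sv=\varepsilon Z_\sv^{p_\star-1}\). Stop each branch of the tree at its
first node with \(H_\sv\ge1\), and call that node a leaf. All remaining heights
are at most \(\bar H=z_+^{p_\star-1}\). The state space consists of tree states
\((\sv,u)\) with \(u\in[0,1)\), bulk states \(1,\dots,K\), and an absorbing
state \(\dagger\).

Let \(\sigma_N(u)=+\) if the fractional part of \(Nu\) is below \(\lambda_+\),
and let \(\sigma_N(u)=-\) otherwise. Put \(f_i=1/2+(i-1/2)/K\). The dynamics are
as follows.
\begin{itemize}[leftmargin=1.5em,itemsep=0.1em]
\item The chain starts at the root with probability \(1/2\), and at the bulk
state \(i\) with probability \((f_i+\eta_0\vartheta_i)/(2K)\).
\item On entering a node, it draws \(u\) from the density
\(1/z_{\sigma_N(u)}\). The type \(\sigma_N(u)\) then has law \(\alpha\).
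\item From a nonleaf state \((\sv,u)\), it moves to the node
\(\sv\sigma_N(u)\).
\item From a leaf, it moves to the bulk state \(i\) with probability
\((1+\eta_1\vartheta_i)/K\).
\item From the bulk, it moves to \(\dagger\).
\end{itemize}
The sampling law \(\nu\) gives the node \(\sv\) mass \(\mu_\sv/2\), with \(u\)
uniform. It gives each bulk state mass \(1/(4K)\), and gives \(\dagger\) the
remaining mass, which is at least \(1/4\). It does not depend on
\((N,\vartheta)\). By \eqref{eq:critical},
\(\mu_\sv H_\sv^{q_\star}=\sum_\sigma\mu_{\sv\sigma}H_{\sv\sigma}^{q_\star}\).
Induction on the depth therefore gives
\begin{equation}
\label{eq:leaves}
  \nu(\text{leaves})\le\sum_{\sv\text{ leaf}}\mu_\sv H_\sv^{q_\star}
  \le\varepsilon^{q_\star}.
\end{equation}

On the tree, \(w(\sv,u)=1/z_{\sigma_N(u)}\). On the bulk,
\(w(i)=y_i+O(\varepsilon)\), where
\(y_i=2(1-\gamma)f_i\in[1-\gamma,3(1-\gamma)]\). The value \(w(\dagger)\) lies
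in \((0,4]\) and does not depend on \((N,\vartheta)\). Let the score be \(1\) on
the tree, \(y_i\) on the bulk, and \(w(\dagger)\) at \(\dagger\). For large
\(n\), we have \(s/w\in[z_-,z_+]\) and \(w\le\max\{4,h\}\). Thus
Conditions~\ref{cond:cover} and~\ref{cond:rank} hold.

The set \(\sG\) contains the constant \(1\), the function \(H/\bar H\) extended
by zero off the tree, and the features of Lemma~\ref{lem:codes} extended by zero
off the bulk. Its size is \(O(\log^4n)\).

\emph{Step 2: multicalibration forces flow through the leaves.} For an
integrable weight \(\omega\ge0\), put \(m=\E(\omega\one_{\rm leaves})\). Then
\[
  I(\omega;H)=\frac{(1-\gamma)\varepsilon}{2}
  -\E(\omega H\one_{\rm leaves})+\Delta_N(\omega),
\]
where
\[
  \Delta_N(\omega)
  =\E\big[\omega H\one_{\rm nonleaves}
  \{\gamma z_{\sigma_N(u)}^{p_\star-1}-1\}\big].
\]
The factor in braces is a fixed bounded periodic function of \(Nu\), and it has
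mean zero by \eqref{eq:critical}. The Riemann--Lebesgue lemma for periodic
functions and dominated convergence over nodes give
\begin{equation}
\label{eq:rl}
  \Delta_N(\omega)\to0\quad\text{as }N\to\infty,
  \qquad\text{for each fixed }\omega\in L^1(\nu).
\end{equation}

Let \(\zeta=c'\varepsilon/(2R+1)\), where \(c'\le1\) is a small constant. Call
\(\omega\) \emph{good} for \((N,\vartheta)\) if \(\MC(\omega)\le\zeta\) and
\(|\Delta_N(\omega)|\le\zeta\). A good weight satisfies
\(|I(\omega;H)|\le\bar H\zeta\). Since \(1\le H\le\bar H\) on the leaves, for
small \(c'\) it follows that
\begin{equation}
\label{eq:flow}
  \frac{(1-\gamma)\varepsilon}{4\bar H}\le m\le\varepsilon .
\end{equation}

\emph{Step 3: a good weight reveals \(\vartheta\).} Let \(\E_b\) and
\(\mathbb P_b\) refer to a uniform bulk state \(i\) and its dither. For tests
\(k\) supported on the bulk,
\begin{equation}
\label{eq:bulk}
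  I(\omega;k)=\tfrac14\E_b\big[(y_i+4\gamma m+A\vartheta_i-\omega)\,k\big],
  \qquad
  A:=2(1-\gamma)\eta_0+4\gamma\eta_1m .
\end{equation}
Suppose that \(\omega\) is good. By \eqref{eq:flow},
\(c\varepsilon\le A\le2\varepsilon\) in both cases, with \(c\) independent of
\(c'\). Hence \(|4\gamma m+A\vartheta_i|\le6\varepsilon\).

First take \(k=\sum_lc_{j(\omega),l}\,g_l\), where
\(j(v)=\#\{i:y_i\le v\}\). By Lemma~\ref{lem:codes}, \(|k|\le3/2\),
\((y_i-\omega)k\ge|y_i-\omega|/2\), and
\(I(\omega;k)\le(2R+1)\zeta\le\varepsilon\). Substituting in \eqref{eq:bulk}
gives \(\E_b|y_i-\omega|\le26\varepsilon\). Let \(\iota(v)\) be the index of the
\(y_j\) nearest to \(v\). Consecutive values of \(y_j\) differ by
\(2(1-\gamma)/K\), so Markov's inequality gives
\[
  \mathbb P_b\{\iota(\omega)\ne i\}\le\frac{26\varepsilon K}{1-\gamma}\le0.013 .
\]

Next take for \(k\) the indicator of the bulk times an arbitrary sign function
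of \(\iota(\omega)\). Then \eqref{eq:bulk} gives
\[
  \sum_{j=1}^K\Big|\E_b\big[(y_i+4\gamma m+A\vartheta_i-\omega)
  \one\{\iota(\omega)=j\}\big]\Big|\le4\zeta .
\]
Define
\(t_j(\omega)=\E_b[(\omega-y_i-4\gamma m)\one\{\iota(\omega)=j\}]\). This
functional of \(\omega\) does not involve \((N,\vartheta)\). For small \(c'\),
the last two displays imply
\[
  \sum_{j=1}^K\Big|\frac{t_j(\omega)}{A}-\frac{\vartheta_j}{K}\Big|
  \le\frac{4\zeta}{A}+2\,\mathbb P_b\{\iota(\omega)\ne i\}\le\frac1{16}.
\]
Estimate the free sign \(\vartheta_{2l-1}\) by the sign of
\(t_{2l-1}(\omega)\). If \(\omega\) is good, at most \(K/16\) of these estimates
are wrong, which is a fraction \(1/8\).

\emph{Step 4: the data do not reveal \(\vartheta\).} Let
\(\mathbb P_{N,\vartheta}\) be the law of the sample. Define
\(\mathbb P_{\infty,\vartheta}\) in the same way, except that all coordinates
\(u\) are independent and uniform, and a nonleaf node \(\sv\) is followed by
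\(\sv\sigma\) with probability \(\lambda_\sigma\), independently of \(u\).

Flipping one free sign changes two atoms of one distribution. If
\(p_\star\ge2\), this is the initial law, and the \(\chi^2\) divergence per
observation is at most \(16\varepsilon^2/K\). If \(p_\star<2\), it is the exit
law of the leaves, and by \eqref{eq:leaves} the divergence is at most
\(4\varepsilon^{q_\star}/K\). Since \(1/\beta=1+\max\{2,q_\star\}\) and
\(K\ge c/\varepsilon\), the Kullback--Leibler divergence between neighboring
laws \(\mathbb P_{\infty,\vartheta}\) is at most \(cn\varepsilon^{1/\beta}\).
Choose \(c_\star\) so that this is at most \(1/2\). By Pinsker's inequality,
neighboring laws are within \(1/2\) in total variation.

Now fix an estimator \(\widetilde\omega\), and include its randomness in the
sample. We use Assouad's argument. Under a uniform prior on \(\vartheta\), each
sign estimate from Step~3 is wrong with probability at least \(1/4\). Hence, for
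some \(\vartheta\), the event \(\mathcal E\) that more than a fraction \(1/8\)
of them are wrong satisfies
\(\mathbb P_{\infty,\vartheta}(\mathcal E)\ge1/8\). Fix this \(\vartheta\). The
event \(\mathcal E\) does not depend on \(N\).

\emph{Step 5: return to an actual MDP.} Given the discrete parts of the sample,
the density \(d\mathbb P_{N,\vartheta}/d\mathbb P_{\infty,\vartheta}\) is a
product of at most \(3n\) factors. Each factor has the form
\(\one\{\sigma_N(u)=\sigma\}/\lambda_\sigma\) or \(1/z_{\sigma_N(u)}\), and
distinct factors involve distinct uniform coordinates. Each is a bounded
periodic function of \(Nu\) with mean one. The density is therefore bounded
uniformly in \(N\), and it converges weak-\(*\) to one, as can be checked on
product sets. In particular,
\(\mathbb P_{N,\vartheta}(\mathcal E)\to\mathbb P_{\infty,\vartheta}(\mathcal E)\).
The uniform bound on the density and \eqref{eq:rl} also give
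\(\mathbb P_{N,\vartheta}\{|\Delta_N(\widetilde\omega)|>\zeta\}\to0\).

For some finite \(N\), the event
\(\mathcal E\cap\{|\Delta_N(\widetilde\omega)|\le\zeta\}\) thus has
\(\mathbb P_{N,\vartheta}\)-probability at least \(1/10\). On this event, Step~3
shows that \(\widetilde\omega\) is not good, so
\(\MC(\widetilde\omega)>\zeta\). Therefore
\[
  \E\,\MC(\widetilde\omega)\ge\frac{\zeta}{10}\ge c_1\frac{n^{-\beta}}{\log n}.
  \qedhere
\]
\end{proof}

\renewcommand{\refname}{Additional reference}
\end{document}
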